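# Spurious Factors in High-Dimensional Realized Volatility Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Factor models for realized volatility matrices are selected by looking for a few large eigenvalues in the sample variance of the daily matrices. We ask how these eigenvalues behave under a stationary conditional autoregressive Wishart (CAW) model in which no direction is special. Above a sharp threshold for the number of assets, a few eigenvalues stand out from the rest. In long samples they have a Poisson limit, and the number of factors chosen by the eigenvalue ratio rule has a limit law free of all parameters. When the mean is finite, no forecast built on the extracted factors asymptotically improves on the sample mean. The Wishart matrices may be singular or of full rank.

*Keywords:* High-dimension; Realized covariance matrices; Spurious factors; Wishart distribution; Poisson–Dirichlet distribution

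*JEL:* C32, C38, C55

## 1. Introduction

Portfolio choice and risk management rest on forecasts of covariance matrices, and intraday prices now supply one realized covariance matrix for each trading day. A time series model for these matrices has two difficulties to overcome.

The first is to keep the forecasts positive definite, which the CAW model of Golosnoy et al. (2012) does by construction. The second is the dimension. Tao et al. (2011) reduce it by projecting the daily matrices on the leading eigenvectors of their sample variance matrix $\bar S_x$. Shen, Yao and Li (2015) combine the two ideas and fit a diagonal CAW model to the projected matrices. In two datasets of 30 stocks they retain three and four factors, because the eigenvalues of $\bar S_x$ drop at those points.

This combination raises a question. Suppose that the CAW dynamics act on all the assets alike, so that no small group of factors is there to be found. Would the eigenvalues of $\bar S_x$ still show a drop?

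In this article, we show that they would. The answer is governed by the number of assets $d$, the tail index $\alpha$ of a single realized variance, and an effective sample size $N$.

- If $N\to\infty$ and $d$ exceeds an explicit threshold, the leading eigenvalues have a Poisson limit. For $\alpha<2$ it suffices that $d\to\infty$, however slowly.
- In that regime, the eigenvalue ratio rule with a wide search range reports one, two or three factors with probabilities close to 0.516, 0.213 and 0.107, whatever the parameters. For $\alpha>1$ these factors are asymptotically useless for forecasting.
- If $N$ stays bounded, the first eigenvalue carries a non-vanishing share of the trace.
- For $\alpha>2$, $\bar S_x$ is consistent for its population counterpart if and only if $d=o(N^{1-2/\alpha})$.

Heavy tails alone do not explain these findings. The process $\sigma_tI_d$, with $\sigma_t$ a univariate CAW process, gives each fixed portfolio the same variance law as the isotropic CAW model does. Yet all eigenvalues of its $\bar S_x$ are equal. In the CAW model, by contrast, each large volatility episode concentrates on one random direction and keeps that direction while it lasts. The matrix $\bar S_x$ then reports each episode as a factor.

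In related work, Onatski and Wang (2021) find spurious factors in integrated panels, and Hu et al. (2025) find them in independent heavy-tailed elliptical samples, where each comes from a single observation. Poisson limits for sample covariance eigenvalues are known for linear processes (Davis et al., 2016), for stochastic volatility models (Heiny and Mikosch, 2019) and for panels of independent GARCH series (Davis and Pfaffel, 2012). None of these models feeds the observed covariances back into the dynamics. Ding and Zheng (2022) allow such feedback in the scalar BEKK model, and study the bulk spectrum of the sample covariance matrix.

The closest mechanism is that of matrix Kesten recursions (Gautié et al., 2021). For these, Kołodziejek and Szpojankowski (2026) show that in fixed dimension the tail of the stationary law is carried by a single eigenvalue. We need this property over whole episodes, and uniformly in the dimension and the degrees of freedom. We know of no earlier limit theorem for the extreme eigenvalues of $\bar S_x$ under CAW or BEKK dynamics of growing dimension.

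Section 2 describes the model and the factor procedure. Section 3 states the asymptotic theory, Section 4 evaluates the limits, and Section 5 concludes. All proofs are in the Appendix.

## 2. Methodology

### 2.1. Model setup

Let $\Sigma_t$ be the $d\times d$ volatility matrix of day $t$, and $\mathcal F_{t-1}$ the past. We consider the strictly stationary scalar CAW(1,1) model

$$\Sigma_t\mid\mathcal F_{t-1}\sim\mathcal W_d(\nu,H_t/\nu),\qquad H_t=\tau^{-1}\Omega+bH_{t-1}+a\Sigma_{t-1},\tag{1}$$

where $\Omega$ is positive definite and $\tau=\lceil\nu/a^2\rceil$. The factor $\tau^{-1}$ only fixes the unit of measurement.

The degrees of freedom $\nu$ form a positive integer. Thus $\Sigma_t$ is conditionally the average of $\nu$ outer products of independent $N(0,H_t)$ vectors. It has full rank when $\nu\ge d$, and $\nu=1$ gives the scalar BEKK model. When $\Omega=I_d$, the law of the whole process is invariant under rotations.

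### 2.2. Matrix factor model

The procedure of Tao et al. (2011) and Shen et al. (2015) postulates that $\Sigma_t=A\Sigma_f(t)A'+\Sigma_0$, with a $d\times r$ loading matrix $A$. It starts from

$$\bar\Sigma=\frac1T\sum_{t=1}^T\Sigma_t,\qquad \bar S_x=\frac1T\sum_{t=1}^T(\Sigma_t-\bar\Sigma)^2.\tag{2}$$

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\bar S_x$. The estimated loading matrix $\hat A$ consists of the first $r$ orthonormal eigenvectors. Forecasts have the form

$$\hat AF\hat A'+\hat\Sigma_0,\qquad \hat\Sigma_0=\bar\Sigma-\hat A\hat A'\bar\Sigma\hat A\hat A',\tag{3}$$

where the $r\times r$ matrix $F$ comes from a model fitted to $\hat A'\Sigma_t\hat A$.

We formalize the search for a drop by the ratio rule of Lam and Yao (2012) and Ahn and Horenstein (2013):

$$\hat r=\arg\max_{1\le i\le\bar r}\lambda_i/\lambda_{i+1},\tag{4}$$

with $\bar r$ fixed.

### 2.3. Tail index and effective sample size

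Let $W\sim\chi^2_\nu/\nu$. The tail index is the positive root $\alpha$ of

$$\mathbb E(b+aW)^\alpha=1.\tag{5}$$

For $a>0$, this root exists exactly under the stationarity condition $\mathbb E\ln(b+aW)<0$ of Nelson (1990). We have $\alpha=1$ when $a+b=1$, and $\alpha>1$ when $a+b<1$.

The process needs about $\tau$ days to change by a constant factor. We therefore call $N=T/\tau$ the effective sample size, and put

$$D_N=\begin{cases}1,&\alpha<2,\\ \ln N,&\alpha=2,\\ N^{1-2/\alpha},&\alpha>2,\end{cases}\qquad \gamma_d=d^2N^{2/\alpha-1}.\tag{6}$$

## 3. Asymptotic theory

We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\Rightarrow$ for convergence in law. The points of a unit-rate Poisson process on $(0,\infty)$ are $\Gamma_1<\Gamma_2<\cdots$.

All limits are taken as $d\to\infty$. The quantities $T\ge2$, $\nu$, $a$, $b$ and $\Omega$ may depend on $d$, subject to the following conditions.

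**(A1)** $a>0$, $b\ge0$, and (5) holds with a number $\alpha>0$ that does not depend on $d$.

**(A2)** $\operatorname{tr}\Omega=d$, and $\|\Omega\|_2$ is bounded.

**(A3)** $N\to\infty$.

Condition (A1) covers every fixed stationary choice of $(\nu,a,b)$ with $a>0$. It also covers full-rank models with $\nu\ge d$, for which it forces $1-a-b=\{\alpha-1+o(1)\}/\tau$. Condition (A2) excludes a pervasive factor in the intercept.

**Theorem 1.** *Suppose that (A1)–(A3) hold and $d/D_N\to\infty$. There are constants $c_d$, bounded away from zero and infinity and determined by $(\nu,a,b,T)$, such that for every fixed $r$,*

$$\Big(\frac{\lambda_i}{c_d\gamma_d}\Big)_{i\le r}\Rightarrow\big(\Gamma_i^{-2/\alpha}\big)_{i\le r}.\tag{7}$$

*If $\alpha<2$, then also*

$$\Big(\frac{\lambda_i}{\operatorname{tr}\bar S_x}\Big)_{i\le r}\Rightarrow\Big(\frac{\Gamma_i^{-2/\alpha}}{\sum_{j\ge1}\Gamma_j^{-2/\alpha}}\Big)_{i\le r}.\tag{8}$$

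The limit in (8) is the Poisson–Dirichlet law with parameters $(\alpha/2,0)$ of Pitman and Yor (1997).

**Corollary 1.** *Under the conditions of Theorem 1, for $1\le i\le\bar r$,*

$$\mathbb P(\hat r=i)\to\int_0^1 i\,x^{i-1}\prod_{j\le\bar r,\ j\ne i}(1-x^j)\,dx.\tag{9}$$

The next result treats short samples. It includes full-rank models with $T=O(d)$.

**Theorem 2.** *Suppose that (A1) and (A2) hold and $N$ is bounded. Then $\operatorname{tr}\bar S_x/\lambda_1=O_p(1)$.*

When a population version of $\bar S_x$ exists, it has no dominant eigenvalue, and the threshold $D_N$ is exact.

**Theorem 3.** *Suppose that (A1) and (A2) hold with $\alpha>2$, and let $V=\mathbb E(\Sigma_t-\mathbb E\Sigma_t)^2$. The largest and the average eigenvalue of $V$ are both of exact order $d$. Moreover,*

$$\|\bar S_x-V\|_2=o_p(\|V\|_2)\quad\text{if and only if}\quad d=o(N^{1-2/\alpha}).$$

Finally, we compare the forecasts (3) with the conditional mean $H_{T+1}$ of $\Sigma_{T+1}$.

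**Theorem 4.** *Under the conditions of Theorem 1 with $\alpha>1$, we have $d/\|\bar\Sigma-H_{T+1}\|_F=O_p(1)$. For every fixed $r$,*

$$\inf_{F\in\mathbb R^{r\times r}}\frac{\|\hat AF\hat A'+\hat\Sigma_0-H_{T+1}\|_F}{\|\bar\Sigma-H_{T+1}\|_F}\to1\quad\text{in probability}.$$

There is thus a large predictable component, and the extracted factors capture a vanishing share of it even if $F$ is chosen with hindsight.

**Remark 1.** The numbers $\sqrt{\lambda_i}$ are the singular values of $T^{-1/2}(\Sigma_1-\bar\Sigma,\dots,\Sigma_T-\bar\Sigma)$. Replacing $\Sigma_t$ by an estimate $\hat\Sigma_t$ moves them by at most $\max_t\|\hat\Sigma_t-\Sigma_t\|_2$. In Theorem 1 we have $\gamma_d/d\to\infty$, so (7) and (9) survive any estimation error of uniform size $O_p(\sqrt d)$.

## 4. Numerical illustration

The figures below are values of the limiting formulas, not simulation results.

Table 1 evaluates (9). The integrals in its last row also arise in a card-ordering problem, and their values are taken from Chatterjee et al. (2023). With a wide search range, the rule reports between one and four factors about nine times out of ten.

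**Table 1. Limiting distribution of the estimated number of factors**

| $\bar r$ | $\hat r=1$ | $\hat r=2$ | $\hat r=3$ | $\hat r=4$ |
|---|---|---|---|---|
| 2 | 2/3 | 1/3 | – | – |
| 3 | 7/12 | 4/15 | 3/20 | – |
| $\to\infty$ | 0.516 | 0.213 | 0.107 | 0.060 |

By (7), $\mathbb P(\lambda_1/\lambda_2>x)\to x^{-\alpha/2}$ for $x\ge1$. In the integrated model $a+b=1$, the first eigenvalue is therefore more than four times the second with limiting probability one half.

To see the size of the threshold, take $\nu=78$, the number of five-minute returns in a trading day, with $a=0.3$ and $a+b=0.9965$. Then $\alpha\approx4$ and $\tau=867$. Theorem 3 asks for $T$ large compared with $\tau d^2$, which is about $7.8\times10^5$ days for 30 assets. The theorem fixes only the order of this threshold.

## 5. Conclusions

CAW dynamics by themselves produce the eigenvalue pattern that is used to justify a factor model. A drop in the spectrum of $\bar S_x$ is therefore not sufficient evidence of stable loadings. This does not show that the factors found by Shen et al. (2015) are spurious, since equity returns have a market component, which (A2) excludes. Our results do not cover asset-specific coefficients, higher orders, non-integer $\nu$, or a tail index that diverges with $d$.

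## Appendix A. Proof of theorems

The positive constants $c$ and $C$ depend only on $\alpha$, on the bound in (A2) and on fixed exponents. Further dependence is shown by a subscript. We renumber the sample as $t=0,\dots,T-1$.

Put $M=b+aW$, $m(s)=\mathbb EM^s$ and $w=1/\{\tau(1-b)\}$. Let $W_t$ be independent copies of $W$, and $M_t=b+aW_t$. For one asset, (1) reads

$$h_{t+1}=\tau^{-1}+M_th_t,\qquad\text{so that}\qquad h_t=\Pi_th_0+B_t.\tag{A.1}$$

Here $\Pi_t=M_0\cdots M_{t-1}$, and $B_t$ is the solution started from zero. We use the same symbols for different copies of these sequences.

Two Gaussian facts are used repeatedly. First, a nonnegative quadratic form $Q$ in independent standard normal variables, with finite mean, satisfies

$$\|Q\|_{L^p}\le C\,\mathbb EQ,\qquad \mathbb P(Q\ge\mathbb EQ/50)\ge3/4.\tag{A.2}$$

The first bound follows from Minkowski's inequality. For the second, if $\mathbb EQ=1$ then $\mathbb Ee^{-25Q}\le51^{-1/2}$, so $\mathbb P(Q<1/50)\le(e/51)^{1/2}<1/4$.

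Second, let $Z$ be a standard Gaussian array with $d$ rows, and let $K\succeq0$ have finite rank. Then

$$\mathbb E\|ZKZ'-(\operatorname{tr}K)I_d\|_2\le C\big\{(d\|K\|_2\operatorname{tr}K)^{1/2}+d\|K\|_2\big\}.\tag{A.3}$$

This follows from Bernstein's inequality on a $1/4$-net of the sphere with at most $9^d$ points (Vershynin, 2018, Sections 2.8 and 4.4). In particular, $\mathbb E\|ZKZ'\|_2\le C(\operatorname{tr}K+d\|K\|_2)$.

The proof of Theorem 1 rests on seven lemmas. The first makes the tail estimate of Kesten (1973) and Goldie (1991) uniform in the parameters, using Goldie's renewal identity.

**Lemma 1.** *Under (A1), the following hold.*

*(i) $1-b\ge ca$. Hence $a\le C$, $w\le C$, $aw\le C/\tau$ and $1\le\tau a^2/\nu\le C$.*

*(ii) Every sequence of parameters has a subsequence along which $\Pi_\tau\Rightarrow\Pi_*$, where $\Pi_*$ is positive and has a density. Also, $|\ln m(s)|\le C/\tau$ for each $s>0$, and $\ln m(s)\le-c/\tau$ for each $s\in(0,\alpha)$.*

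*(iii) The stationary solution of (A.1) satisfies $cy^{-\alpha}\le\mathbb P(h_0>y)\le Cy^{-\alpha}$ for $y\ge1$.*

*Proof.* (i) By (5) and Jensen's inequality, $\mathbb E\ln M<0$. Since $x\mapsto\ln(b+ae^x)$ is convex, it follows that $b+a\exp(\mathbb E\ln W)<1$. Finally, $\mathbb E\ln W$ is bounded below uniformly in $\nu$.

(ii) If $\tau$ is constant along a subsequence, we may take $\nu$ constant and $(a,b)$ convergent, with $\lim a>0$. Then $\Pi_\tau$ converges with all positive moments to a variable with a density.

Suppose instead that $\tau\to\infty$. Then $a(W-1)\to0$ in every $L^p$, so (5) gives $a+b\to1$. The variable $\xi=a(W-1)/(a+b)\ge-1$ is centered, with $\tau\mathbb E\xi^2\to2$ and $\mathbb E|\xi|^p=O(\tau^{-p/2})$. Expanding $(1+\xi)^s$, with remainder at most $C(|\xi|^3+|\xi|^{s+3})$, gives

$$\tau\ln m(s)=s\tau\ln(a+b)+s(s-1)+o(1).$$

The choice $s=\alpha$ shows that $\tau\ln(a+b)\to1-\alpha$. Hence $\mathbb E\Pi_\tau^s\to e^{s(s-\alpha)}$ for all real $s>0$, and $\Pi_*$ is lognormal.

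In both cases $\mathbb E\Pi_*^s$ is strictly convex in $s$ and equals one at $0$ and $\alpha$. The uniform bounds follow by arguing along subsequences. The same argument gives $\mathbb E\Pi_\tau^\alpha\ln\Pi_\tau\ge c$ and $\mathbb E\Pi_\tau^\alpha\ln^2\Pi_\tau\le C$.

(iii) By (ii), $\Pi_t$ and $B_t$ are bounded in every $L^p$ for $t\le\tau$, and $\mathbb EB_\tau\ge c$. The variable $h_0$ has the law of $\sum_{j\ge0}\Pi_{j\tau}B^{(j)}$, where $B^{(j)}$ is the copy of $B_\tau$ built from days $j\tau,\dots,(j+1)\tau-1$. Thus $\mathbb Eh_0^s\le C$ for $0<s<\alpha$.

Put $\psi(x)=e^{\alpha x}\{\mathbb P(\Pi_\tau h_0+B_\tau>e^x)-\mathbb P(\Pi_\tau h_0>e^x)\}\ge0$. Then

$$\alpha\int\psi=\mathbb E\{(\Pi_\tau h_0+B_\tau)^\alpha-(\Pi_\tau h_0)^\alpha\}\le C,$$

by subadditivity if $\alpha\le1$ and by the mean value theorem if $\alpha>1$. Telescoping gives

$$e^{\alpha x}\mathbb P(h_0>e^x)=\int\psi(x-v)\,\mathcal U(dv),\qquad \mathcal U(\cdot)=\sum_{j\ge0}\mathbb E[\Pi_{j\tau}^\alpha;\ \ln\Pi_{j\tau}\in\cdot\,].$$

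Here $\mathcal U$ is the occupation measure of the random walk $\ln\Pi_{j\tau}$ under the law tilted by $\Pi_{j\tau}^\alpha$. By the strong Markov property, any unit interval has mass at most

$$\mathcal U([-1,1])\le e^{\alpha/2}\sum_jm(\alpha/2)^{j\tau}\le C.$$

Integrating the identity over $x\in[\ln y-1,\ln y]$ proves the upper bound.

For the lower bound, let $j^*$ be the first $j$ with $\Pi_{j\tau}>y$. For a walk whose step $\xi$ has positive mean, the mean overshoot of any nonnegative level is at most $\mathbb E\xi_+^2/\mathbb E\xi$ (Lorden, 1970). Under the tilted law this is at most $C$. Changing measure and using Jensen's inequality gives $\mathbb P(j^*<\infty)\ge cy^{-\alpha}$. Given this event, $B^{(j^*)}>c$ with probability at least $c$, by the Paley–Zygmund inequality. ∎

Next we separate the dynamics from the dimension. The construction extends the linear representation of BEKK-ARCH processes used by Pedersen and Wintenberger (2018) to infinitely many lags.

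Let $G_t$, $t\in\mathbb Z$, be independent $\nu\times\infty$ arrays of independent $N(0,1/\nu)$ variables, and let $\mathcal G$ be the σ-field they generate. We use arrays that have $\nu$ columns for each *date* $s\in\mathbb Z$. Let $\iota_t$ equal $I_\nu$ in the columns dated $t$ and zero elsewhere. Define

$$X_t=G_tY_t+\sqrt{w/\nu}\;\iota_t,\qquad Y_{t+1}=\begin{pmatrix}\sqrt a\,X_t\\ \sqrt b\,Y_t\end{pmatrix},\tag{A.4}$$

where the columns of $Y_t$ dated $t$ or later are zero. This determines every column. The columns of $X_t$ and $Y_{t+1}$ dated $s$ depend only on $G_{s+1},\dots,G_t$. Put

$$P_t=X_t'X_t,\qquad R_t=Y_t'Y_t,\qquad k_t=\operatorname{tr}P_t\ge w.$$

Let $\mathbf y_s$ be a square-summable vector independent of $(G_t)_{t\ge s}$. We say that it *evolves freely* if $\mathbf x_t=G_t\mathbf y_t$ and $\mathbf y_{t+1}=(\sqrt a\,\mathbf x_t,\sqrt b\,\mathbf y_t)$ for $t\ge s$. In that case

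$$|\mathbf x_t|^2=|\mathbf y_t|^2W_t,\qquad|\mathbf y_{t+1}|^2=|\mathbf y_t|^2M_t,\tag{A.5}$$

where the $W_t$ are independent copies of $W$, independent of the past at time $s$.

**Lemma 2.** *The arrays $X_t$ and $Y_t$ have finite Frobenius norms almost surely. Let $Z$ be a standard Gaussian array with $d$ rows, independent of $\mathcal G$, and let $\tilde Z=\Omega^{1/2}Z$. Then*

$$\Sigma_t=\tilde ZP_t\tilde Z',\qquad H_t=w\Omega+\tilde ZR_t\tilde Z'$$

*is a stationary solution of (1), and every stationary solution has the same law.*

*Proof.* It suffices to take $\Omega=I_d$. For each row $\mathbf z$ of $Z$, run the vector recursion from some time $s$, adding $\sqrt{w/\nu}\,\iota_t\mathbf z$ to $\mathbf x_t$. Let $\Sigma_t$ and $H_t-wI_d$ be the Gram matrices of the $d$ vectors $\mathbf x_t$ and of the $d$ vectors $\mathbf y_t$, respectively. Given the past, the $\nu$ coordinates of the vectors $\mathbf x_t$ form $\nu$ independent $N(0,H_t/\nu)$ vectors. Hence (1) holds for any initial vectors.

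If the initial vectors are zero, then $\mathbf y_t$ is $Y_t$ applied to the part of $\mathbf z$ dated $s$ or later. Moreover, $w+|\mathbf y_t|^2$ solves (A.1), so it is bounded in probability as $s\to-\infty$. By (A.2) and monotone convergence, $\|Y_t\|_F<\infty$. The same holds for $X_t$, which is a block of $Y_{t+1}/\sqrt a$. Letting $s\to-\infty$ gives the stated solution.

Any stationary solution has $H_0\succeq wI_d$, so it can be generated from time 0 with suitable initial vectors. The differences between the two sets of vectors evolve freely, and tend to zero by (A.5). This proves uniqueness. ∎

We call $I_j=\{j\tau,\dots,(j+1)\tau-1\}$ the $j$-th *period*, and put

$$\kappa_j=\Big(\tau^{-1}\sum_{t\in I_j}k_t^2\Big)^{1/2}.$$

Let $X_t^-$ and $Y_t^-$ keep only the columns with negative dates. Define $\kappa_j^-$ from $X_t^-$ in the same way.

**Lemma 3.** *For $y>0$ and $j,n\ge1$:*

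*(a) $\mathbb P(\kappa_0>y)\le Cy^{-\alpha}$;*

*(b) $\mathbb P(\kappa_0>y,\ \kappa_j>y)\le Cy^{-\alpha}(e^{-cj}+y^{-\alpha/2})$;*

*(c) $\mathbb P(\kappa_0+\dots+\kappa_{n-1}>y)\le Cny^{-\alpha}$, provided that $y\ge200n^{1+2/\alpha}$;*

*(d) $\mathbb E(\kappa_j^-)^{\alpha/2}+\mathbb E\|Y_{j\tau}^-\|_F^\alpha\le Ce^{-cj}$.*

*Proof.* For one row $\mathbf z$, put $h_t=w+|Y_t\mathbf z|^2$ and $\sigma_t=|X_t\mathbf z|^2=h_tW_t$. We first prove (a)–(c) for

$$U_j=h_{(j+1)\tau}+\Big(\tau^{-1}\sum_{t\in I_j}\sigma_t^2\Big)^{1/2}.$$

By (A.1), $U_j$ is at most $1+h_{j\tau}$ times a variable that is independent of the past and bounded in every $L^p$. Lemma 1 therefore gives $\mathbb P(U_j>y)\le Cy^{-\alpha}$. For $j>i$, Markov's inequality gives

$$\mathbb P(U_j>y\mid U_0,\dots,U_i)\le Cy^{-\alpha/2}\big(1+e^{-c(j-i)}U_i^{\alpha/2}\big).\tag{A.6}$$

Integrating (A.6) with $i=0$ over $\{U_0>y\}$ gives (b) for $U$.

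For (c), let $n_v$ count the $j<n$ with $v<U_j\le2v$, where $v\ge n^{2/\alpha}$. By (A.6), after any visit to this band the conditional expected number of further visits is at most $C$. For an integer $p>\alpha$, it follows that $\mathbb E\binom{n_v}{q}\le Cnv^{-\alpha}$ for $1\le q\le p$. Hence $\mathbb En_v^p\le Cnv^{-\alpha}$.

Summing over the values $v=2^{-i}y\ge n^{2/\alpha}$ with $i\ge1$, we get

$$\Big\|\sum_v2vn_v\Big\|_{L^p}\le Cn^{1/p}y^{1-\alpha/p}.$$

So these bands contribute more than $y/2$ with probability at most $Cny^{-\alpha}$. The terms below all the bands contribute at most $2n^{1+2/\alpha}$, and a term above $y$ occurs with probability at most $Cny^{-\alpha}$. This proves (c) for $U$ when $y\ge4n^{1+2/\alpha}$.

To pass to $\kappa$, put $Q_j=(\tau\kappa_j)^{-1}\sum_{t\in I_j}k_t\sigma_t$. By the Cauchy–Schwarz inequality, $Q_j\le U_j$. Given $\mathcal G$, $Q_j$ is a nonnegative quadratic form in $\mathbf z$ with mean $\kappa_j$. Applying (A.2) to $Q_0$, to $Q_0$ and $Q_j$ together, and to $\sum_{j<n}Q_j$ gives (a)–(c).

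Finally, $Y_t^-\mathbf z$ evolves freely from time 0. Thus $|X_t^-\mathbf z|^2\le h_0\Pi_tW_t$ and $|Y_t^-\mathbf z|^2\le h_0\Pi_t$. Lemma 1 and the same use of (A.2) give (d). ∎

The next lemma shows that only one eigenvalue of $R_0$ has a tail of order $y^{-\alpha}$. Like Kołodziejek and Szpojankowski (2026), we use the fact that principal submatrices obey the same recursion.

**Lemma 4.** *Let $\rho=\|R_0\|_2$ and $\eta=\operatorname{tr}R_0-\rho$. Then $\mathbb E\eta^{3\alpha/2}\le C$ and $1/\rho=O_p(1)$. For $y\ge1$,*

$$cy^{-\alpha}\le\mathbb P(\rho>y)\le\mathbb P(\operatorname{tr}R_0>y)\le Cy^{-\alpha}.$$

*Proof.* Since $R_0$ does not depend on $d$ or $\Omega$, we may take $d=2$ and $\Omega=I_2$. The matrices $H_t^{-1/2}\Sigma_tH_t^{-1/2}$ have the law $\mathcal W_2(\nu,I_2/\nu)$, are independent of the past, and have independent diagonal entries. Hadamard's inequality gives

$$\det H_{t+1}\le M_t'M_t''\det H_t+\tau^{-1}\operatorname{tr}H_{t+1},$$

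where $M_t'$ and $M_t''$ are independent copies of $M$. Over one period, this yields

$$\det H_\tau\le\Pi_\tau'\Pi_\tau''\det H_0+B^*,\qquad B^*=\tau^{-1}\sum_{t=1}^\tau\operatorname{tr}H_t\prod_{l=t}^{\tau-1}M_l'M_l''.$$

Given $H_0$, every $L^p$ norm of $B^*$ is at most $C(1+\operatorname{tr}H_0)$. With $s=3\alpha/4$, we therefore have $\mathbb E(B^*)^s\le C$ and $\mathbb E(\Pi_\tau'\Pi_\tau'')^s\le e^{-c}$. Iterating into the past gives $\mathbb E(\det H_0)^s\le C$, because the remainder term tends to zero in probability by stationarity.

If $\mathbf z_1,\mathbf z_2$ are the rows of $Z$, then

$$\det H_0\ge|Y_0\mathbf z_1|^2\operatorname{dist}(Y_0\mathbf z_2,\ \mathbb R\,Y_0\mathbf z_1)^2.$$

Given $\mathcal G$, the first factor is a quadratic form with mean $\operatorname{tr}R_0\ge\eta$. Given $\mathbf z_1$ as well, the second is a quadratic form with mean at least $\eta$. By (A.2), $\det H_0\ge\eta^2/2500$ with conditional probability at least $1/2$. This proves the moment bound.

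The upper tail bound follows from Lemma 1(iii) and (A.2). For the lower bound, take $p=\alpha+1$. For large $y$, (A.2) gives

$$cy^{-\alpha}\le\mathbb P(h_0>y)\le\mathbb P(\operatorname{tr}R_0>\delta y)+C\,\mathbb E[(\operatorname{tr}R_0/y)^p;\ \operatorname{tr}R_0\le\delta y].$$

The last term is at most $C\delta y^{-\alpha}$. A small fixed $\delta$ gives the lower bound for $\operatorname{tr}R_0$. Since $\eta$ has a lighter tail, the bound holds for $\rho$ at all large $y$, and then at all $y\ge1$ by monotonicity.

It remains to bound $1/\rho$. By the lower bound and Lemma 3(d), there is a fixed $n$ such that $\|Y_{n\tau}-Y_{n\tau}^-\|_2\ge1/2$ with probability at least $c$. The translates of this event by multiples of $n\tau$ are independent. Hence, with probability at least $1-(1-c)^l$, some $t\in\{-n\tau,\dots,-ln\tau\}$ has $\|R_t\|_2\ge1/4$.

For each of these times, apply (A.5) to $Y_t\mathbf e$, where $\mathbf e$ is a leading unit eigenvector of $R_t$. It shows that $\rho$ is at least $\|R_t\|_2$ times a copy of $\Pi_{|t|}$. For fixed $l$, these copies are bounded away from zero in probability by Lemma 1(ii). ∎

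In the next three lemmas we assume (A3) and write $u=N^{1/\alpha}$.

**Lemma 5.** *Let $F_n=(\tau u^2)^{-1}\sum_{0\le t<n\tau}P_t^2$. Every subsequence has a further subsequence along which, for all $n\ge1$ and $x>0$,*

$$N\,\mathbb P(\operatorname{tr}F_n>x)\to\beta_nx^{-\alpha/2},\qquad N\,\mathbb P(\operatorname{tr}F_n-\|F_n\|_2>x)\to0,$$

*where $cn\le\beta_n\le Cn$.*

*Proof.* Let $\mathbf e$ be a leading unit eigenvector of $R_0$. It is supported on negative dates, so $Y_t\mathbf e$ evolves freely from time 0. Thus $|Y_t\mathbf e|^2=\rho\Pi_t$ and $|X_t\mathbf e|^2=\rho\Pi_tW_t$, with $(W_t)$ independent of $\rho$. Put

$$\Xi_n=\Big(\tau^{-1}\sum_{0\le t<n\tau}\Pi_t^2W_t^2\Big)^{1/2},$$

$$\Delta=\Big(\tau^{-1}\sum_{0\le t<n\tau}\|X_t(I-\mathbf e\mathbf e')\|_F^4\Big)^{1/2}+\|Y_\tau(I-\mathbf e\mathbf e')\|_F^2.$$

We have $\mathbf e'P_t^2\mathbf e\ge|X_t\mathbf e|^4$ and $\operatorname{tr}P_t^2\le k_t^2$. Therefore

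$$\rho\Xi_n\le u\|F_n\|_2^{1/2}\le u(\operatorname{tr}F_n)^{1/2}\le\rho\Xi_n+\Delta,\tag{A.7}$$

$$\rho\Pi_\tau\le\|R_\tau\|_2\le\rho\Pi_\tau+\Delta.\tag{A.8}$$

We first show that $\Delta$ is negligible. The columns of $Y_0(I-\mathbf e\mathbf e')$ with negative dates have total squared length $\eta$, and they evolve freely. The columns dated $s\ge0$ have total squared length $w$ in $X_s$ and $aw\le C/\tau$ in $Y_{s+1}$, and they evolve freely afterwards. By (A.5) and Minkowski's inequality, every conditional $L^p$ norm of $\Delta$ given $Y_0$ is at most $C_n(1+\eta)$. Lemma 4 then gives

$$N\,\mathbb P(\Delta>\varepsilon u)\le C_{n,\varepsilon}N^{-1/2}\to0.\tag{A.9}$$

Next we identify the tail of $\rho$. The functions $f_d(x)=N\,\mathbb P(\rho>ux)$ are nonincreasing and at most $Cx^{-\alpha}$. Pass to a subsequence along which $\Pi_\tau\Rightarrow\Pi_*$ and $f_d\to f$ at the continuity points of $f$. Since $\Pi_\tau^\alpha$ is uniformly integrable and $\Pi_*$ has no atoms,

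$$\mathbb Ef_d(x/\Pi_\tau)\to\mathbb Ef(x/\Pi_*),$$

and the limit is continuous in $x$. As $\|R_\tau\|_2$ has the law of $\rho$, (A.8) and (A.9) show that $f_d(x)$ has the same limit. So we may take $f$ continuous, and $\phi(v)=e^{\alpha v}f(e^v)$ is a bounded continuous solution of

$$\phi(v)=\mathbb E[\Pi_*^\alpha\,\phi(v-\ln\Pi_*)].$$

By the theorem of Choquet and Deny (1960), a bounded continuous function on $\mathbb R$ that equals its convolution with a probability density is constant. Hence $x^\alpha f_d(x)\to\beta$, boundedly and locally uniformly. Lemma 4 gives $\beta\ge c$.

Pass to a diagonal subsequence along which $\mathbb E\Xi_n^\alpha$ converges for each $n$, and put $\beta_n=\beta\lim\mathbb E\Xi_n^\alpha$. By uniform integrability of $\Xi_n^\alpha$,

$$N\,\mathbb P(\rho\Xi_n>ux)=\mathbb Ef_d(x/\Xi_n)\to\beta_nx^{-\alpha}.$$

Together with (A.7) and (A.9), this proves the first limit.

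By (A.7), $\operatorname{tr}F_n-\|F_n\|_2\le2(\operatorname{tr}F_n)^{1/2}\Delta/u$. The second limit follows on splitting according to whether $\operatorname{tr}F_n>K$, and then letting $K\to\infty$.

It remains to bound $\beta_n$. Since $u^2\operatorname{tr}F_n\le(\kappa_0+\dots+\kappa_{n-1})^2$, Lemma 3(c) gives $\beta_n\le Cn$. Since $\mathbb E\Xi_1^2\ge c$ and $\mathbb E\Xi_1^4\le C$, we have $\beta_1\ge c$.

Let $J$ count the $j<n$ with $\sum_{t\in I_j}\operatorname{tr}P_t^2>\tau u^2$. Each such $j$ has $\kappa_j>u$. Thus $N\,\mathbb EJ\to n\beta_1$, and Lemma 3(a,b) gives $\limsup N\,\mathbb EJ^2\le Cn$. The inequality $\mathbb P(\operatorname{tr}F_n>1)\ge(\mathbb EJ)^2/\mathbb EJ^2$ now yields $\beta_n\ge cn$. ∎

From here on, unmarked sums over $t$ run over the sample. Let $\ell_1\ge\ell_2\ge\cdots$ be the eigenvalues of

$$L=(\tau u^2)^{-1}\sum_tP_t^2.$$

The next proof adapts the block method for clustered extremes of Davis and Hsing (1995).

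**Lemma 6.** *(i) We have*

$$\sum_tk_t^2=O_p(\tau u^2D_N),\qquad\Big\|\sum_tk_tP_t\Big\|_2=O_p(\tau u^2),\qquad\Big\|\sum_tP_t\Big\|_2=O_p(\tau u).$$

*In particular, $\operatorname{tr}L=O_p(D_N)$.*

*(ii) There are constants $c_d$ as in Theorem 1 such that $(\ell_i/c_d)_{i\le r}\Rightarrow(\Gamma_i^{-2/\alpha})_{i\le r}$ for every $r$. If $\alpha<2$, then $\sum_{i>r}\ell_i\to0$ in probability when $d\to\infty$ and then $r\to\infty$.*

*Proof. Step 1: localization.* Let $g=\lceil\ln^2N\rceil$. For $t\in I_j$, let $\tilde X_t$ keep the columns of $X_t$ dated in $I_{j-g}\cup\dots\cup I_j$, and put $\tilde P_t=\tilde X_t'\tilde X_t$. Then $\operatorname{tr}\tilde P_t\le k_t$. Two families of periods more than $g$ apart give independent arrays $\tilde P_t$ with disjoint supports.

Fix any $K$. By Lemma 3(a,d), outside an event of probability $O(N^{-2})$ the following holds for all $0\le j\le N$: $\kappa_j\le N^{3/\alpha}$, and the analogue of $\kappa_j$ for $X_t-\tilde X_t$ is at most $N^{-K}$.

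The trace norm of $P_t^2-\tilde P_t^2$ is at most $4k_t^{3/2}\|X_t-\tilde X_t\|_F$. Also, $P_t\preceq2\tilde P_t+2\|X_t-\tilde X_t\|_F^2I$. By Hölder's inequality within each period, with $K$ large, we may replace $P_t$ by $\tilde P_t$ both here and in Lemma 5.

Group the periods of the sample into *windows* of $g$ consecutive periods. Distinct windows of equal parity have disjoint supports. So if each $K_j$ is a nonnegative combination of the $\tilde P_t$ and $\tilde P_t^2$ with $t\in I_j$, then

$$\Big\|\sum_jK_j\Big\|_2\le2\max_{\text{windows}}\ \sum_{j\in\text{window}}\operatorname{tr}K_j.\tag{A.10}$$

By Lemma 3(c) and a union bound,

$$\mathcal M=u^{-1}\max_{\text{windows}}\ \sum_{j\in\text{window}}\kappa_j=O_p(1).$$

These two facts give the norm bounds in (i). For the remaining bound, Lemma 3(a) gives $\max_j\kappa_j=O_p(u)$ and $N\,\mathbb E\min(\kappa_0^2,K^2u^2)\le C_Ku^2D_N$.

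*Step 2: Poisson limit for the traces.* Work along a subsequence from Lemma 5. Let $\theta\in[c,C]$ be a limit point of $\beta_n/n$ as $n\to\infty$. Choose $n=n_d\to\infty$, with $n\le g$, so slowly that for all $x>0$,

$$\frac Nn\,\mathbb P(\operatorname{tr}F_n>x)\to\theta x^{-\alpha/2},\qquad\frac Nn\,\mathbb P(\operatorname{tr}F_n-\|F_n\|_2>x)\to0.\tag{A.11}$$

Cut the sample into *blocks* of $n$ periods. Let $F^{(l)}$ be the contribution of block $l$ to the localized $L$, and let $v_l=\operatorname{tr}F^{(l)}$. An incomplete last block has trace $o_p(1)$ by Lemma 3(c).

Call two blocks neighbors if they contain periods at most $g$ apart. Suppose that a block ending with period $j$ and a later neighbor both have trace above $\varepsilon$. Since $\sum_i(2i^2)^{-1}<1$, the two blocks contain periods $j+1-i$ and $j+i'$, with $i,i'\ge1$, such that

$$\kappa_{j+1-i}>u\sqrt{\varepsilon/2}\,/\,i,\qquad\kappa_{j+i'}>u\sqrt{\varepsilon/2}\,/\,i'.$$

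Their distance $q=i+i'-1$ lies between $\max(i,i')$ and $3g$, and at most $q$ pairs $(i,i')$ have distance $q$. By Lemma 3(b), the expected number of neighboring pairs with both traces above $\varepsilon$ is at most

$$\frac{C_\varepsilon}{n}\sum_{q\le3g}q^{1+\alpha}\big(e^{-cq}+q^{\alpha/2}N^{-1/2}\big)\to0.\tag{A.12}$$

We now use Theorem 1 of Arratia et al. (1989). It concerns a sum of indicators, each independent of the family of its non-neighbors. The total variation distance of this sum from the Poisson law with the same mean is at most $2(b_1+b_2)$. Here $b_1$ sums the products of the marginal probabilities over neighboring pairs, including equal indices, and $b_2$ sums the joint probabilities over distinct neighbors.

Apply it to the events that $v_l$ lies in a given finite union of intervals in $(\varepsilon,\infty]$. Then $b_1=O(g/N)$, and $b_2\to0$ by (A.12). So the mean counts and the void probabilities converge. By Kallenberg's criterion (Resnick, 1987, Proposition 3.22), the points $v_l$ converge to the Poisson process with mean $\theta x^{-\alpha/2}$ on $(x,\infty]$. Their decreasing rearrangement satisfies

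$$(v_{(i)})_{i\le r}\Rightarrow\big((\theta/\Gamma_i)^{2/\alpha}\big)_{i\le r}.$$

*Step 3: from traces to eigenvalues.* Fix $\varepsilon>0$. With probability tending to one, the blocks with $v_l>\varepsilon$ have disjoint supports, by (A.12). By (A.11), $\max_l(v_l-\|F^{(l)}\|_2)=o_p(1)$. Hence the $i$-th eigenvalue of the sum of these blocks is within $\varepsilon+o_p(1)$ of $v_{(i)}$.

A period in any other complete block contributes a trace of at most

$$\min(\varepsilon,\kappa_j^2/u^2)\le\sqrt\varepsilon\,\kappa_j/u.$$

By (A.10), the other blocks together have norm at most $2\sqrt\varepsilon\,\mathcal M$. Since $\varepsilon$ is arbitrary, Weyl's inequality gives $\ell_i=v_{(i)}+o_p(1)$.

If $\alpha<2$, these other blocks have expected total trace at most $C\varepsilon^{1-\alpha/2}$, by Lemma 3(a). As the number of blocks above $\varepsilon$ is $O_p(1)$, the assertion about $\sum_{i>r}\ell_i$ follows.

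Finally, let $c_d$ be $(\ln2)^{2/\alpha}$ times a median of $\ell_1$. Along each subsequence used above, $c_d\to\theta^{2/\alpha}$. This proves (ii) for the full sequence. ∎

**Lemma 7.** *In spectral norm,*

$$\bar S_x/\gamma_d=d^{-1}\tilde ZL\tilde Z'+o_p(1+D_N/d).\tag{A.13}$$

*For each fixed $i$, the $i$-th largest eigenvalue of $\bar S_x/\gamma_d-d^{-1}(\operatorname{tr}L)\Omega$ is $\ell_i+o_p(1+D_N/d)$. The spectral norm of this matrix is $\ell_1+o_p(1+D_N/d)$.*

*Proof.* Put $\mathcal E_t=X_t\tilde Z'\tilde ZX_t'-dX_tX_t'$. Then

$$\Sigma_t^2=d\,\tilde ZP_t^2\tilde Z'+\tilde ZX_t'\mathcal E_tX_t\tilde Z',$$

and the last term lies between $\pm\|\mathcal E_t\|_2\Sigma_t$ in the positive semidefinite order.

Condition on $\mathcal G$ and diagonalize $\Omega$. Then $\mathcal E_t$ is a sum of $d$ independent centered matrices, whose Frobenius norms are at most $Ck_t$ in $L^8$. By the Marcinkiewicz–Zygmund inequality in Hilbert space, $\|\mathcal E_t\|_F$ is at most $C\sqrt d\,k_t$ in $L^8$. By (A.2), $\operatorname{tr}\Sigma_t$ is at most $Cdk_t$ in $L^2$. Now use

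$$\|\mathcal E_t\|_2\le d^{3/4}k_t+\|\mathcal E_t\|_2^4\,(d^{3/4}k_t)^{-3}.$$

We bound the first part by (A.3) and the second by its trace:

$$\mathbb E\Big[\Big\|\sum_t\|\mathcal E_t\|_2\Sigma_t\Big\|_2\ \Big|\ \mathcal G\Big]\le Cd^{3/4}\Big(\sum_tk_t^2+d\Big\|\sum_tk_tP_t\Big\|_2\Big).$$

Since $T\gamma_d=d^2\tau u^2$, Lemma 6(i) shows that this is $T\gamma_d\,O_p\{d^{-1/4}(1+D_N/d)\}$.

For the centering term, (A.3) and Lemma 6(i) give

$$\|\bar\Sigma\|_2=O_p\Big(T^{-1}\sum_tk_t+du/N\Big).\tag{A.14}$$

Hence $\|\bar\Sigma^2\|_2=\gamma_d\,O_p(D_N/d^2+1/N)$. This proves (A.13).

Next write $L=\sum_{i\le n}\ell_i\mathbf e_i\mathbf e_i'+L_n$, with orthonormal eigenvectors $\mathbf e_i$ and fixed $n$. Given $\mathcal G$, the vectors $d^{-1/2}\tilde Z\mathbf e_i$ are independent $N(0,\Omega/d)$. By (A2), they are asymptotically orthonormal. So the first part contributes a matrix whose nonzero eigenvalues are $\ell_i+o_p(1)$, $i\le n$.

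By (A.3), the conditional mean of $d^{-1}\|\tilde ZL_n\tilde Z'-(\operatorname{tr}L_n)\Omega\|_2$ is at most

$$C\{(\ell_{n+1}\operatorname{tr}L/d)^{1/2}+\ell_{n+1}\}.$$

Moreover, $\operatorname{tr}L-\operatorname{tr}L_n=o_p(d)$. By Lemma 6(ii), $\ell_{n+1}$ is small in probability when $n$ is large. Weyl's inequality completes the proof. ∎

**Proof of Theorem 1.** When $d/D_N\to\infty$, we have $\operatorname{tr}L/d=o_p(1)$. Lemma 7 gives $\lambda_i/\gamma_d=\ell_i+o_p(1)$, and Lemma 6(ii) gives (7).

Let $\alpha<2$. The moment bounds in the proof of Lemma 7 give $\mathbb E[\|\mathcal E_t\|_2\operatorname{tr}\Sigma_t\mid\mathcal G]\le Cd^{3/2}k_t^2$. Consequently,

$$\operatorname{tr}\bar S_x/\gamma_d\le d^{-1}\operatorname{tr}(\tilde ZL\tilde Z')+O_p(d^{-1/2})=\operatorname{tr}L+o_p(1).$$

The last equality holds because the conditional variance of $d^{-1}\operatorname{tr}(\tilde ZL\tilde Z')$ is at most $C(\operatorname{tr}L)^2/d$.

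On the other hand, $\operatorname{tr}\bar S_x/\gamma_d\ge\sum_{i\le n}\ell_i+o_p(1)$ for every $n$. The last assertion of Lemma 6 now yields (8). ∎

**Proof of Corollary 1.** By (7), $\hat r$ converges in law to the almost surely unique minimizer of $\Gamma_i/\Gamma_{i+1}$ over $i\le\bar r$. These ratios are independent, with distribution functions $x^i$ on $[0,1]$. This gives (9). ∎

**Proof of Theorem 2.** In this proof, constants may also depend on the bound for $N$. Put $v=N+1/\nu$. If $\mathbf e$ is a leading unit eigenvector of $R_0$, then $\|H_0\|_2\ge\rho|\tilde Z\mathbf e|^2$. Lemma 4 therefore gives, whatever the value of $N$,

$$\operatorname{tr}H_0=O_p(d),\qquad d/\|H_0\|_2=O_p(1).\tag{A.15}$$

We first bound the trace. Condition on $H_0$ and put $K=d+\operatorname{tr}H_0$. Applying (A.1) to the diagonal entries gives $\mathbb E(\operatorname{tr}H_t)^2\le CK^2$ for $t\le T$. So the martingale differences $\Sigma_t-H_t$ satisfy $\mathbb E\|\Sigma_t-H_t\|_F^2\le CK^2/\nu$. Moreover,

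$$H_{t+1}-H_t=\tau^{-1}\Omega+(a+b-1)H_t+a(\Sigma_t-H_t),$$

where $|a+b-1|$ and $a^2/\nu$ are at most $C/\tau$. Hence $\mathbb E\|\Sigma_t-H_0\|_F^2\le CK^2v$. It follows that

$$\operatorname{tr}\bar S_x\le T^{-1}\sum_t\|\Sigma_t-H_0\|_F^2=O_p(d^2v).$$

We now bound $\lambda_1$ from below. Let $\mathbf f$ be a leading unit eigenvector of $H_0$, and put

$$\sigma_t=\mathbf f'\Sigma_t\mathbf f=\big(\|H_0\|_2\Pi_t+\mathbf f'\Omega\mathbf f\,B_t\big)W_t.$$

Then $\lambda_1\ge\mathbf f'\bar S_x\mathbf f\ge T^{-2}\sum_{s<t}(\sigma_t-\sigma_s)^2$. Since $\mathbb EB_t\le C\sqrt v$, we have

$$\sigma_t-\sigma_s=\|H_0\|_2\{\Pi_sW_s(e^\Lambda-1)+o_p(\sqrt v)\},$$

with the same probability bounds for every pair $s<t$. Here

$$\Lambda=\ln W_t+\sum_{s<l<t}\ln M_l+\ln(M_s/W_s)$$

is a sum of independent terms.

For a fixed integer $n\ge N$, we have $1/\Pi_s=(\Pi_{n\tau}/\Pi_s)/\Pi_{n\tau}$. By Lemma 1(ii), $\Pi_sW_s$ is therefore bounded away from zero in probability, uniformly in $s$.

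We claim the same for $|\Lambda|/\sqrt v$ when $t-s\ge T/2$. Passing to a subsequence, there are two cases.

- If $N\nu$ is bounded, then $v=O(1/\nu)$. The claim follows because the density of $\ln W$ is at most $C\sqrt\nu$.
- If $N\nu\to\infty$, then $T\to\infty$ and $v\sim N$. Each of the events $W\le1$ and $W\ge1+\nu^{-1/2}$ has probability at least $c$. So $\ln M$ puts mass at most $1-c$ on any interval of length $l_0=c\tau^{-1/2}$. By the Kolmogorov–Rogozin inequality (Petrov, 1995, Chapter 2), a sum of $q$ independent copies puts mass at most $Cl/(l_0\sqrt q)$ on any interval of length $l\ge l_0$. Hence $\mathbb P(|\Lambda|\le\delta\sqrt v)\le C\max(\delta,T^{-1/2})$.

Thus for each $\varepsilon>0$ there is $\delta>0$ such that, for large $d$, each pair with $t-s\ge T/2$ has $|\sigma_t-\sigma_s|\ge\delta d\sqrt v$ with probability at least $1-\varepsilon$. There are at least $cT^2$ such pairs. By Markov's inequality, at least half of them satisfy this bound with probability at least $1-2\varepsilon$. On that event $\lambda_1\ge c\delta^2d^2v$, which proves the theorem. ∎

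**Proof of Theorem 3.** Put $\mu=\mathbb E\operatorname{tr}P_0^2$. Gaussian fourth moments give

$$V=\mu d\,\Omega+(\mu+\operatorname{Var}k_0)\,\Omega^2.$$

By Lemma 3(a), $\mu\le\mathbb Ek_0^2=\mathbb E\kappa_0^2\le C$. Since $\operatorname{tr}P_0^2\ge\rho^2W_0^2$, Lemma 4 gives $\mu\ge c$. This proves the assertion about $V$.

Suppose that $N\to\infty$. The variables $\tau^{-1}\sum_{t\in I_j}\operatorname{tr}\tilde P_t^2$ are identically distributed and $g$-dependent. They are bounded in $L^p$ for some $p\in(1,2]$, and their mean is $\mu+o(1)$ by localization and uniform integrability.

Split them into $g+1$ classes of independent variables. The Marcinkiewicz–Zygmund inequality bounds the $L^p$ norm of their centered average by $C(g/N)^{1-1/p}$. An incomplete last period is negligible. Hence $T^{-1}\sum_t\operatorname{tr}P_t^2=\mu+o_p(1)$, which means that $\gamma_d\operatorname{tr}L/d=d\{\mu+o_p(1)\}$.

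Since $\gamma_dD_N/d=d$, Lemma 7 now gives

$$d^{-1}\|\bar S_x-V\|_2=(d/D_N)\,\ell_1+o_p(1+d/D_N).$$

By Lemma 6(ii), this tends to zero in probability exactly when $d/D_N\to0$.

If $N$ is bounded along a subsequence, then $d/D_N\not\to0$. Consistency fails as well: it would imply $\operatorname{tr}\bar S_x/\lambda_1\to\infty$ in probability, contrary to Theorem 2. ∎

**Proof of Theorem 4.** After renumbering, the target is $H=H_T$. Put $D=H-\bar\Sigma$. The forecasts (3) are exactly the matrices $\bar\Sigma+\hat AF\hat A'$, and

$$\inf_F\|D-\hat AF\hat A'\|_F^2=\|D\|_F^2-\|\hat A'D\hat A\|_F^2.$$

Since $\alpha>1$, we have $\mathbb Ek_0\le C$ and $u/N\to0$. So (A.14) gives $\|\bar\Sigma\|_2=o_p(d)$. By (A.15) and stationarity, $d/\|D\|_F=O_p(1)$. It remains to show that $\operatorname{tr}(\hat A'H\hat A)=o_p(d)$.

We first show that $\operatorname{tr}(LR_T)=o_p(1)$. The contribution of the last $g\tau$ days to $L$ has trace $o_p(1)$ by Lemma 3(c), while $\operatorname{tr}R_T=O_p(1)$. The rest of $L$ is supported on dates before $T-g\tau$. Its contribution to $\operatorname{tr}(LR_T)$ is at most $\ell_1$ times a copy of $\|Y_{g\tau}^-\|_F^2$, and this is $o_p(1)$ by Lemma 3(d).

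Gaussian fourth moments give

$$\mathbb E[\operatorname{tr}(\tilde ZL\tilde Z'H)\mid\mathcal G]=(d^2+\operatorname{tr}\Omega^2)\operatorname{tr}(LR_T)+\operatorname{tr}\Omega^2\,\operatorname{tr}L\,(w+\operatorname{tr}R_T).$$

This is $o_p(d^2)$, because $\operatorname{tr}\Omega^2\le Cd$ and $\operatorname{tr}L=o_p(d)$. By (A.13) and $\operatorname{tr}H=O_p(d)$, we obtain $\operatorname{tr}(\bar S_xH)=o_p(d\gamma_d)$.

Finally, $\lambda_r\hat A\hat A'\preceq\bar S_x$, and $\gamma_d/\lambda_r=O_p(1)$ by Theorem 1. Therefore

$$\operatorname{tr}(\hat A'H\hat A)\le\operatorname{tr}(\bar S_xH)/\lambda_r=o_p(d).\qquad∎$$
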